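# Sharp Load Limits for Communication-Free Cooperative Manipulation with Disagreeing Sensors or Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ robotic agents that rigidly grasp an object and execute a timed plan without communicating, while disagreeing slightly about the object's pose or about time. Agent $i$ may supply at most a fraction $\theta_i<1$ of the peak total wrench, plus a constant, where $\sum_i\theta_i>1$. One exponent $\beta$, defined by a Perron eigenvalue equation, governs both kinds of disagreement. Under drifting pose errors of size $\varepsilon\to0$, and with a fixed bound on the effort along the plan, the largest disturbance under which a specification can be guaranteed is $\exp((\beta\rho+o(1))/\varepsilon)$. Here $\rho\in(0,\infty)$ is the robustness degree of the plan. With exact poses and constant unknown clock rates, a transition can be completed safely under every disturbance bound $W$, but its optimal worst-case duration grows like $W^{1/\beta}$. These limits hold for deterministic causal protocols with arbitrary memory and model knowledge. Explicit model-free feedback laws attain them.

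## I. Introduction

Several robots are assigned to one object when none of them should bear the load alone. Verginis and Dimarogonas [1] showed that such a team can satisfy Metric Interval Temporal Logic (MITL) specifications with no model and no communication. Their protocol completes each transition on schedule under every bounded disturbance and divides the load in prescribed proportions. It relies on all agents computing exactly the same pose and reading exactly the same clock. We ask how much of this guarantee *any* protocol can retain when that agreement is only approximate.

Later communication-free schemes [2], [3] also give the agents consistent measurements of the object. Kinematic uncertainty is treated in [4], over a communication graph. Robots can also coordinate through the motion of the object itself [5], so a general limit must allow for such signalling.

The closest work on inconsistent measurements concerns power systems. Measurement bias and clock drift defeat decentralized integral control, and [6] quantifies the resulting trade-offs for leaky integrators. Nonlinear droop curves, including logarithmic ones, have been used to improve the compromise between regulation and load sharing [7], [8]. These works analyze particular controllers. To our knowledge, the optimum over all controllers has not been determined.

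In this paper, we determine its growth rate in two settings. With pose errors, the logarithm of the largest admissible disturbance is asymptotically proportional to the robustness degree [9] of the plan (Theorem 3). For load-sharing protocols with bounded nominal commands, no nontrivial specification survives all bounded disturbances (Corollary 1). With constant clock skews alone, safety and arrival survive for a single transition, but no deadline does (Theorem 4).

The limits use chains of indistinguishable executions, an idea from distributed computing [10], [11]. The designs use a sliding variable [12], a barrier as in prescribed performance control [13], and the averaging interpretation of accelerated mirror descent [14].

Section II collects preliminaries and Section III formulates the problem. Section IV contains the designs and the matching limits. Section V gives numerical examples, and Section VI concludes.

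## II. Notation and Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|$ for the essential supremum over time, and $\sigma^+=\max\{\sigma,0\}$. A *path* is a $C^1$ function from $[0,T]$ or $[0,\infty)$ to $\mathbb R^6$ with locally Lipschitz derivative. Fix an initial pose $p_0$. The set $\mathcal X$ consists of the paths on $[0,\infty)$ with $x(0)=p_0$, $\dot x(0)=0$ and $x,\dot x,\ddot x$ bounded.

### B. Specifications and Robustness

A specification $\phi$ is any property of paths, such as an MITL formula over the workspace cells of [1]. Following [9], the *robustness degree* of a plan $x_d\in\mathcal X$ is its distance from violation, here taken within $\mathcal X$:

$$\rho=\inf\{\|x-x_d\|:\ x\in\mathcal X,\ x\not\models\phi\}.\tag{1}$$

In [1], transitions are certified by keeping the object at distance less than $l_0$ from the plan. For that requirement $\rho=l_0$, and the infimum is attained.

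### C. The Sharing Exponent

Let $N\ge2$ and $\theta\in(0,1)^N$. Let $\delta$ be a metric on $\{0,1,\dots,N\}$, with smallest nonzero value $d$ and largest value $D$. Sums run over $\{1,\dots,N\}$.

**Lemma 1.** *There are a unique real $\beta=\beta(\theta,\delta)$ and a unique positive vector $a$ with $\sum_i a_i=1$ such that*

$$a_i=\theta_i\sum_j e^{-\beta\delta_{ij}}a_j,\qquad i=1,\dots,N.\tag{2}$$

*Both depend smoothly on $(\theta,\delta)$. Replacing $\delta$ by $\varepsilon\delta$ replaces $\beta$ by $\beta/\varepsilon$ and preserves $a$. If $\sum_i\theta_i=1$, then $\beta=0$. If $\sum_i\theta_i>1$, then $\beta D\ge\ln\sum_i\theta_i$.*

*Proof.* By the Perron–Frobenius theorem, (2) says that the positive matrix $[\theta_ie^{-\beta\delta_{ij}}]$ has Perron root $1$. This root is a simple eigenvalue with positive left and right eigenvectors. It is therefore smooth, with strictly negative derivative in $\beta$. It tends to $\infty$ as $\beta\to-\infty$, equals $\sum_i\theta_i$ at $\beta=0$, and tends to $\max_i\theta_i<1$ as $\beta\to\infty$. This gives existence, uniqueness and the sign of $\beta$, and the implicit function theorem gives smoothness. The scaling is immediate. Summing (2) over $i$ gives the last inequality. ∎

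### D. Dynamical Systems

We use Carathéodory's theorem [15, Sec. I.5]. An initial value problem whose right-hand side is measurable in time, continuous in the state and locally bounded has a maximal solution. A maximal solution with finite end time leaves every compact subset of the domain. Our statements hold for every solution, so uniqueness is not needed.

## III. Problem Formulation

### A. System Model

We write the coupled object-agents dynamics of [1] as

$$M(x)\ddot x+h(x,\dot x)=F+w,\qquad F=\sum_iF_i,\qquad F_i=\Gamma_i(x)u_i.\tag{3}$$

Here $x\in\mathbb R^6$ is the pose in commensurate units, $u_i$ is the input of agent $i$, $\Gamma_i$ is the transposed object-to-agent Jacobian, and $w$ is a measurable disturbance. We call $\|w\|$ the *load*. The following assumptions hold throughout.

- $M$ is continuous and symmetric, with $m_0I\le M\le m_1I$ and $m_0>0$.
- $h$ is continuous and, on bounded sets of poses, grows at most polynomially in $\dot x$.
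- $\Gamma_i$ is invertible and known to agent $i$, with $|\Gamma_i(x)\Gamma_i(y)^{-1}-I|\le L|x-y|$.

The uniform bounds express operation away from singularities.

Agent $i$ records a path $y_i$, its *view*, as a function of its local time $t^{(i)}$. It selects a *command* $f_i$ and applies $u_i=\Gamma_i(y_i)^{-1}f_i$. We consider two models of admissible errors. In both, the index $0$ stands for the truth.

**Model P (pose errors).** Here $t^{(i)}=t$ and $y_i=x+n_i$. With $n_0=0$ and a fixed $\nu>0$,

$$\|n_i-n_j\|\le\delta_{ij},\qquad \|\dot n_i\|\le\nu,\qquad\|\ddot n_i\|\le\nu.$$

**Model C (clock errors).** Here $t^{(i)}=e^{\lambda_i}t$ and $y_i(t^{(i)})=x(t)$. The $\lambda_i$ are constants with $\lambda_0=0$ and $|\lambda_i-\lambda_j|\le\delta_{ij}$.

In both models,

$$|F_i-f_i|\le\mu|f_i|,\tag{4}$$

where $\mu=LD$ in Model P and $\mu=0$ in Model C.

### B. Protocols and Load Sharing

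**Definition 1.** A *protocol* is a family of deterministic maps $K_i$ producing the commands $f_i(t)=(K_iy_i)(t^{(i)})$. The value $(K_iy)(t)$ depends only on $(y,\dot y)$ over $[0,t]$. For each possible view $y$, the function $K_iy$ is right-continuous and locally bounded. It is either defined on the whole domain of $y$, or it is unbounded before a finite time at which it ceases to exist.

An *execution* on $[0,T]$ or $[0,\infty)$ consists of a path starting at rest at $p_0$, admissible errors and a disturbance, such that all commands are defined and (3) holds almost everywhere.

The definition admits adaptive, sampled-data and barrier controllers, as well as signalling through the object. The maps $K_i$ may depend on $M$ and $h$.

**Definition 2.** Fix ratings $\theta\in(0,1)^N$ and a slack $b>0$. A protocol *shares up to $W$* if every execution on an interval $[0,T]$ with $\|w\|\le W$ satisfies

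$$\sup_{[0,T]}|F_i|\le\theta_i\sup_{[0,T]}|F|+b,\qquad i=1,\dots,N.\tag{5}$$

Without errors, the protocol of [1] gives $F_i=c_iF$, where the $c_i$ are its load sharing coefficients. Condition (5) with $\theta_i\ge c_i$ relaxes this identity.

### C. Specification

In Model P, a protocol *carries* $W$ if it shares up to $W$ and, for all admissible errors and all $\|w\|\le W$, executions exist, extend to $[0,\infty)$, and there satisfy $\phi$.

**Problem 1.** Fix $\phi$, a plan $x_d\in\mathcal X$ and $B>0$. For the error bounds $\varepsilon\delta$, find the *capacity* $W^*(\varepsilon)$: the supremum of the loads carried by protocols with $\|K_ix_d\|\le B$ for all $i$. We set $\sup\emptyset=0$.

The last condition limits the effort of an agent that sees the plan followed exactly. It permits feedforward, but excludes an arbitrarily large initial pulse that would make (5) vacuous.

In Model C, consider a transition from $p_0$ to $p_1$, where $\ell=|p_1-p_0|>l_0>0$. Its *corridor* is the set of poses at distance less than $l_0$ from the segment $[p_0,p_1]$. The object *arrives* when $|x-p_1|\le l_0/2$. For a given protocol, let $T(W)$ be the supremum of those $T$ for which some execution on $[0,T]$ with $\|w\|\le W$ does not arrive before $T$.

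**Problem 2.** Among protocols that share up to every $W$, find the slowest possible growth of $T(W)$.

## IV. Main Results

### A. Control Design under Pose Errors

Exponential feedback converts an additive disagreement between views into a bounded ratio between commands. Equation (2) selects the rate and weights for which these ratios respect the ratings.

**Step I-a.** Choose $\tau>0$ and set

$$\hat\theta=\frac{1-N\mu}{1+\mu}\,\theta,\qquad \hat\delta_{ij}=\delta_{ij}+2\tau\nu\ \ (i\ne j),\qquad \hat D=D+2\tau\nu.$$

Assume $N\mu\le1/2$ and $\sum_i\hat\theta_i>1$. Let $(\hat\beta,\hat a)$ solve (2) for $(\hat\theta,\hat\delta)$, and put $\kappa=be^{-\hat\beta\hat D}$.

**Step I-b.** With $s_i=y_i-x_d+\tau(\dot y_i-\dot x_d)$, command

$$f_i=-\kappa\,\hat a_i\sinh(\hat\beta|s_i|)\frac{s_i}{|s_i|},\tag{6}$$

with $f_i=0$ at $s_i=0$. This law uses no information on $M$, $h$ or $w$.

For $r>0$, define

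$$H=\sup\Big\{|h(x,v)|:\ |x|\le\|x_d\|+r,\ |v|\le\|\dot x_d\|+\tfrac{2r}{\tau}\Big\}+m_0\Big(\|\ddot x_d\|+\tfrac{2r}{\tau^2}\Big).$$

**Theorem 1.** *In Model P, under the assumptions of Step I-a, protocol (6) satisfies $|F_i|\le\theta_i|F|+b$ at every instant of every execution. If*

$$\mu+\frac{2\hat D}{r}<\frac{m_0}{2m_1}\quad\text{and}\quad \|w\|+H<\frac{m_0\kappa}{2m_1}\sinh\big(\hat\beta(r-\hat D)\big),\tag{7}$$

*then every maximal solution belongs to $\mathcal X$ and satisfies $\|x-x_d\|\le r$.*

*Proof.* Let $f=\sum_jf_j$. We first show that

$$|f_i|\le\hat\theta_i|f|+b/2.\tag{8}$$

If $|s_i|\le\hat D$, then $|f_i|\le\kappa e^{\hat\beta\hat D}/2=b/2$.

Otherwise, let $\omega_i=s_i/|s_i|$. Since $|s_i-s_j|\le\hat\delta_{ij}$, we have $|s_j|\ge\omega_i^Ts_j\ge|s_i|-\hat\delta_{ij}>0$. The function $u\mapsto\sinh(\hat\beta u)/u$ increases on $(0,\infty)$. Hence, by (2),

$$|f|\ge-\omega_i^Tf\ge\kappa\sum_j\hat a_j\sinh\big(\hat\beta(|s_i|-\hat\delta_{ij})\big)\ge\frac\kappa2\Big(\frac{\hat a_i}{\hat\theta_i}e^{\hat\beta|s_i|}-1\Big).$$

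Since $|f_i|\le\kappa\hat a_ie^{\hat\beta|s_i|}/2$ and $\kappa\le b$, this proves (8).

By (4) and (8), $(1-N\mu)|f|\le|F|+N\mu b/2$. Therefore

$$|F_i|\le(1+\mu)\big(\hat\theta_i|f|+b/2\big)\le\theta_i|F|+(N\mu+1+\mu)\,b/2\le\theta_i|F|+b.$$

For tracking, put $\tilde x=x-x_d$ and $s=\tilde x+\tau\dot{\tilde x}$. Both vanish at $t=0$. As long as $|s|\le r$, the equation $\tau\dot{\tilde x}=s-\tilde x$ gives $|\tilde x|\le r$ and $|\dot{\tilde x}|\le2r/\tau$. Moreover,

$$\dot s/\tau=M^{-1}(F+w-h)-\ddot x_d+\dot{\tilde x}/\tau.$$

Suppose that $|s|$ is close to $r$, and let $\omega=s/|s|$. From $|s_i-s|\le\hat D$ we get $|\omega_i-\omega|\le2\hat D/|s|$. By (4) and the first condition in (7),

$$\omega^TM^{-1}F_i\le-|f_i|\Big(\frac1{m_1}-\frac{\mu+2\hat D/|s|}{m_0}\Big)\le-\frac{|f_i|}{2m_1}.$$

Summing over $i$ yields, almost everywhere,

$$\frac1\tau\frac{d|s|}{dt}\le-\frac{\kappa}{2m_1}\sinh\big(\hat\beta(|s|-\hat D)\big)+\frac{\|w\|+H}{m_0}.$$

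By (7), this is negative for $|s|$ close to $r$. So $|s|$ never reaches $r$. The state, the commands and the acceleration are then bounded, and the solution is global. ∎

### B. Control Design under Clock Errors

Agents with different clock rates disagree about time and about velocity, but they agree about the product of the two.

**Step II-a.** Assume $\sum_i\theta_i>1$ and let $(\beta,a)$ solve (2). Define

$$V(s)=\frac{\operatorname{dist}(s,[p_0,p_1])^2}{l_0^2}+\frac{|s-p_1|^2}{2\ell^2}.$$

This function is convex and $C^1$, with $V(p_0)=1/2$ and $V(p_1)=0$. The set $\{V<1\}$ lies in the corridor.

**Step II-b.** With $s_i=y_i+t^{(i)}\,dy_i/dt^{(i)}$, command

$$f_i=-a_i\,\big(t^{(i)}\big)^{\beta}\,\frac{\nabla V(s_i)}{1-V(s_i)}.\tag{9}$$

**Theorem 2.** *In Model C with $\sum_i\theta_i>1$, protocol (9) has the following properties under every bounded disturbance. Every maximal solution is global and stays in the corridor, and $|F_i|\le\theta_i|F|$ at every instant. Moreover, $T(W)=O(W^{1/\beta})$ as $W\to\infty$.*

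*Proof.* Every $s_i$ equals $s=x+t\dot x$. Put $\alpha=\sum_ja_je^{\beta\lambda_j}\ge e^{-\beta D}$. Then

$$F=-\alpha t^\beta\frac{\nabla V(s)}{1-V(s)},\qquad F_i=\frac{a_i}{\sum_ja_je^{\beta(\lambda_j-\lambda_i)}}\,F.$$

By (2), the last coefficient is at most $\theta_i$.

Consider a maximal solution in the domain $V(x+t\dot x)<1$, with $\|w\|\le W$. Since $s=\frac{d}{dt}(tx)$,

$$x(t)=\frac1t\int_0^ts(u)\,du.\tag{10}$$

Convexity gives $V(x(t))<1$, so the object stays in the corridor. Both $x$ and $s$ are within $\sqrt2\,\ell$ of $p_1$, so $|\dot x|=|s-x|/t\le3\ell/t$.

Fix $t_0>0$ in the interval of existence. For $t\ge t_0$, the quantity $|h|+2m_0|\dot x|/t$ is bounded by a constant $H_{t_0}$ independent of $w$ and of the clock rates. From $\dot s=2\dot x+t\ddot x$, we obtain along $s(t)$

$$\dot V\le-t|\nabla V|\Big(\frac{\alpha t^\beta|\nabla V|}{m_1(1-V)}-\frac{W+H_{t_0}}{m_0}\Big).\tag{11}$$

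Convexity also gives $V\le|\nabla V|\,|s-p_1|\le|\nabla V|\,\ell\sqrt{2V}$, and hence $|\nabla V|\ge\sqrt{V/2}/\ell$. The right side of (11) is thus negative when $V$ is close to $1$, uniformly in $t\ge t_0$. So $V$ stays bounded away from $1$, and the solution is global.

Now take $t_0=1$, $\eta=l_0^2/(32\ell^2)$ and $\gamma=\sqrt{\eta/2}/\ell$. Let $t_W\ge1$ be the smallest number with

$$e^{-\beta D}t_W^\beta\,\gamma/m_1\ge(W+H_1)/m_0+1/\gamma.$$

Then $t_W=O(W^{1/\beta})$. By (11), $\dot V\le-1$ whenever $t\ge t_W$ and $V\ge\eta$. For $t\ge t_W+1$ we therefore have $V\le\eta$, which implies $|s-p_1|\le l_0/4$. By (10),

$$|x(t)-p_1|\le\sqrt2\,\ell\,(t_W+1)/t+l_0/4.$$

Hence $T(W)\le6\ell(t_W+1)/l_0$. ∎

### C. A Limit for Every Protocol

We now show that load sharing bounds how fast a command can grow as the view is deformed.

**Definition 3.** A *ladder* of height $r$ is a family of paths $(x^\sigma)_{0\le\sigma\le r}$, each starting at rest at $p_0$, with two properties.

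1. There is $\Lambda<\infty$ with $\|M(x^\sigma)\ddot x^\sigma+h(x^\sigma,\dot x^\sigma)\|\le\Lambda$ for all $\sigma$.
2. If $\sigma_0,\dots,\sigma_N\in[0,r]$ satisfy $|\sigma_j-\sigma_k|\le\delta_{jk}$, then some admissible errors give each agent $j$ the view $x^{\sigma_j}$ when the object follows $x^{\sigma_0}$.

Assume $\mu\le1/2$. Take any $\vartheta\in(0,1)^N$ with

$$\vartheta_i\ge\theta_i\frac{1+\mu}{1-\mu},\qquad\sum_i\vartheta_i>1.$$

In this subsection, $(\beta,a)$ solves (2) for $(\vartheta,\delta)$. Given $B>0$, put

$$a_*=\min_i(1-\vartheta_i)a_i,\qquad c=\frac{3b}{a_*(e^{\beta d}-1)},\qquad C=e^{\beta D}\Big(c+\frac B{a_*}\Big).\tag{12}$$

**Lemma 2.** *Let $(x^\sigma)$ be a ladder of height $r$, and let $W=\Lambda+2Ce^{\beta r}$. Suppose that a protocol shares up to $W$, and that every $K_ix^0$ is defined throughout and bounded by $B$. Then $x^r$ is the path of an error-free execution with $\|w\|\le W$.*

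*Proof.* Define $S_i(\sigma)=a_i(Ce^{\beta\sigma}-c)$. These functions are strictly increasing, and $S_i(-D)\ge B$. Equation (2) gives

$$(1-\vartheta_i)a_i=\vartheta_i\sum_{j\ne i}e^{-\beta\delta_{ij}}a_j\le e^{-\beta d}\vartheta_i\sum_{j\ne i}a_j.$$

Consequently,

$$\vartheta_i\sum_{j\ne i}S_j(\sigma-\delta_{ij})\le(1-\vartheta_i)a_i\big(Ce^{\beta\sigma}-ce^{\beta d}\big)\le(1-\vartheta_i)S_i(\sigma)-3b.\tag{13}$$

We claim that, for all $i$ and all $\sigma\in[-D,r]$, the command $K_ix^{\sigma^+}$ is defined throughout and bounded by $S_i(\sigma)$.

This holds for $\sigma\le0$. Suppose it holds for $\sigma\le kd$, where $k\ge0$ is an integer. Take an agent $i$ and $\sigma\in(kd,(k+1)d]$ with $\sigma\le r$. Set

$$\sigma_j=(\sigma-\delta_{ij})^+,\qquad j=0,\dots,N.$$

By the triangle inequality, these numbers satisfy the condition in Definition 3. Let the object follow $x^{\sigma_0}$ with the corresponding errors. Agent $i$ sees $x^\sigma$. By the induction hypothesis, every other agent $j$ has a command bounded by $S_j(\sigma-\delta_{ij})$.

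Suppose the claim fails for $(i,\sigma)$. Whether or not its command escapes, agent $i$ then has $|f_i|>S_i(\sigma)$ at some time. Let $t^*$ be the infimum of these times. Right-continuity gives $|f_i(t^*)|\ge S_i(\sigma)$. Causality gives $|f_i(0)|\le B<S_i(\sigma)$, so $t^*>0$.

On $[0,t^*)$ we have $|F|\le(1+\mu)\sum_jS_j(\sigma)\le2Ce^{\beta r}$. Define

$$w=M(x^{\sigma_0})\ddot x^{\sigma_0}+h(x^{\sigma_0},\dot x^{\sigma_0})-F.\tag{14}$$

This gives an execution on $[0,t^*]$ with $\|w\|\le W$, so (5) applies. Let $P_j=\sup_{[0,t^*]}|f_j|$, which is finite. By (4) and (5), $P_i\le\vartheta_i\sum_jP_j+2b$. Together with (13), this yields

$$(1-\vartheta_i)P_i\le\vartheta_i\sum_{j\ne i}S_j(\sigma-\delta_{ij})+2b\le(1-\vartheta_i)S_i(\sigma)-b.$$

That contradicts $P_i\ge S_i(\sigma)$ and proves the claim.

Finally, let the object follow $x^r$ with zero errors. By the claim, all commands are defined and $|F|\le Ce^{\beta r}$. Formula (14) with $\sigma_0=r$ supplies the disturbance. ∎

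**Remark 1.** In the final execution, all sensors and clocks are exact. The limit arises because the agents cannot rule out errors.

### D. Capacity and Deadlines

We can now solve both problems. From here on, $\beta=\beta(\theta,\delta)$.

**Theorem 3.** *Consider Model P with error bounds $\varepsilon\delta$ and all other data fixed, and suppose $0<\rho<\infty$. If $\sum_i\theta_i>1$, then*

$$\lim_{\varepsilon\to0}\ \varepsilon\ln W^*(\varepsilon)=\beta\rho.$$

*If, in addition, the infimum in (1) is attained, then $W^*(\varepsilon)=\Theta(e^{\beta\rho/\varepsilon})$. Protocol (6) achieves these rates. If instead $\sum_i\theta_i=1$, then $W^*(\varepsilon)=O(1/\varepsilon)$.*

*Proof.* The constants $d,D$ refer here to the unscaled metric, so $\mu=\varepsilon LD$. Let $\sum_i\theta_i>1$.

*Lower bound.* Apply Theorem 1 with $\tau=\varepsilon^2$ and $r=\rho-\varepsilon$. Then $\hat\theta=\theta+O(\varepsilon)$ and $\hat\delta=\varepsilon(\delta+O(\varepsilon))$. By Lemma 1, $\hat\beta=\beta/\varepsilon+O(1)$. Thus $\kappa$ is bounded away from zero, and

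$$\hat\beta(r-\hat D)=\beta\rho/\varepsilon+O(1).$$

The constant $H$ grows at most polynomially in $1/\varepsilon$. For small $\varepsilon$, the assumptions of Step I-a and (7) therefore hold for all loads up to $c'e^{\beta\rho/\varepsilon}$, with $c'>0$ independent of $\varepsilon$. Every resulting path lies in $\mathcal X$ at distance less than $\rho$ from $x_d$, so it satisfies $\phi$. Also $K_ix_d=0$. Hence $W^*(\varepsilon)\ge c'e^{\beta\rho/\varepsilon}$.

*Upper bound.* Fix $\bar x\in\mathcal X$ violating $\phi$. Set

$$r=\|\bar x-x_d\|,\qquad z=(\bar x-x_d)/r,\qquad x^\sigma=x_d+\sigma z.$$

These paths have uniformly bounded poses, velocities and accelerations, so $\Lambda$ can be chosen independently of $\varepsilon$. The errors $n_j=(\sigma_j-\sigma_0)z$ produce the views required by Definition 3. They are admissible once $\varepsilon D\max\{\|\dot z\|,\|\ddot z\|\}\le\nu$. So $(x^\sigma)$ is a ladder for small $\varepsilon$.

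Apply Lemma 2 with

$$\vartheta=\big(1+(4LD+1)\varepsilon\big)\theta,$$

which is permitted for small $\varepsilon$. By Lemma 1, $\beta(\vartheta,\varepsilon\delta)=\beta/\varepsilon+O(1)$, and $C$ in (12) stays bounded. A protocol as in Problem 1 that shares up to $\Lambda+2Ce^{\beta(\vartheta,\varepsilon\delta)r}$ has an execution along $\bar x$ within that load. Hence

$$W^*(\varepsilon)\le\Lambda+2Ce^{\beta(\vartheta,\varepsilon\delta)r}.\tag{15}$$

The right side is $O(e^{\beta r/\varepsilon})$. We can take $r$ arbitrarily close to $\rho$, and equal to $\rho$ if the infimum is attained.

*The case $\sum_i\theta_i=1$.* Inequality (15) holds with the same $\vartheta$. Lemma 1 now gives $\beta(\vartheta,\delta)=\Theta(\varepsilon)$. Thus the exponential in (15) is bounded and $C=O(1/\varepsilon)$. ∎

**Corollary 1.** *Consider Model P with any $\theta\in(0,1)^N$, any metric $\delta$ and any $\nu>0$. Suppose that a protocol shares up to every $W$ and has bounded commands along some $x^0\in\mathcal X$. Then every path in $\mathcal X$ occurs in an error-free execution with a bounded disturbance. In particular, no specification that excludes a path of $\mathcal X$ is guaranteed for all bounded disturbances.*

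*Proof.* The protocol also shares under the bounds $\varepsilon\delta$ for $\varepsilon\le1$. For small $\varepsilon$, the segment from $x^0$ to the given path is a ladder, as above, and a permitted $\vartheta$ exists. Apply Lemma 2. ∎

**Theorem 4.** *Consider Model C with $\sum_i\theta_i>1$. Suppose that a protocol shares up to every $W$ and has an undisturbed, error-free execution that arrives. Then $T(W)=\Omega(W^{1/\beta})$ as $W\to\infty$. Protocol (9) has $T(W)=\Theta(W^{1/\beta})$ and keeps the object in the corridor.*

*Proof.* Let $x^0$ be the path of that execution up to its first arrival time $T_0>0$. Its commands are bounded by some $B$. Define

$$x^\sigma(t)=x^0(e^{-\sigma}t),\qquad 0\le t\le e^\sigma T_0.$$

For $\sigma\ge0$, these paths visit the same poses with no larger velocity or acceleration. One constant $\Lambda$ therefore serves for all of them.

If the object follows $x^{\sigma_0}$ and $\lambda_j=\sigma_j-\sigma_0$, agent $j$ records

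$$y_j(u)=x^{\sigma_0}(e^{-\lambda_j}u)=x^{\sigma_j}(u).$$

So we have a ladder of every height $r$. Lemma 2 with $\mu=0$ and $\vartheta=\theta$ gives $T(\Lambda+2Ce^{\beta r})\ge e^rT_0$. Equivalently,

$$T(W)\ge T_0\Big(\frac{W-\Lambda}{2C}\Big)^{1/\beta}\qquad\text{for }W\ge\Lambda+2C.$$

Theorem 2 supplies the matching upper bound and the corridor property. ∎

**Remark 2.** The disturbance (14) depends on the protocol. This is legitimate for guarantees over all bounded disturbances, as in [1]. Our limits do not cover band-limited disturbances or probabilistic guarantees for randomized protocols.

## V. Numerical Examples

The following figures are direct evaluations of formulas, without simulation.

*The protocol of [1].* In each coordinate, that protocol normalizes the pose error as $\xi=(y-x_d)/\rho_s$. It is defined only while

$$|\xi|<1\quad\text{and}\quad\Big|\dot y+g\ln\frac{1+\xi}{1-\xi}\Big|<\rho_v,$$

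where $\rho_s,\rho_v$ are its performance functions and $g$ is a gain. Suppose agent 1 reads the coordinate of travel exactly, and agent 2 reads it too high by a constant $\Delta$. Then $1+\xi_2>\Delta/\rho_s$, so

$$\dot x<\rho_v+g\ln(2\rho_s/\Delta).$$

The simulation in [1] uses $g=0.1$ and $\rho_s=0.49e^{-t}+0.01$, with transitions of $4$ m in $5$ s. Take $\Delta=0.1$ mm and a start at rest at a cell center. The rule used there gives $\rho_v\le0.1e^{-t}+0.01$.

Since $\ln(2\rho_s)$ is convex, the trapezoidal rule with unit steps gives $\int_0^5\ln(2\rho_s)\,dt<-10.6$. The object thus advances less than

$$0.15+0.1\,(5\ln10^4-10.6)<3.70\text{ m},$$

whereas $|\xi_1(5)|<1$ requires more than $3.98$ m. The protocol ceases to be defined during this transition, whatever the dynamics.

*The optimal exponent.* Suppose agent $i$ has accuracy $\delta_{0i}$, so that $\delta_{ij}=\delta_{0i}+\delta_{0j}$ for $i\ne j$. Solving (2) for $e^{-\beta\delta_{0i}}a_i$ and summing gives

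$$\sum_i\frac{\theta_i}{\theta_i+(1-\theta_i)e^{2\beta\delta_{0i}}}=1.$$

Give the coefficients $(0.5,0.35,0.15)$ of [1] a $20\%$ reserve, so that $\theta=(0.6,0.42,0.18)$. With a common pairwise disagreement bound $\Delta$, we find $e^{\beta\Delta}\approx1.385$ and $a\approx(0.52,0.34,0.14)$. By Theorem 3, the capacity for a margin $l_0$ is of order $q^{l_0/\Delta}$ as $\Delta\to0$, with $q\approx1.385$. This is a factor of ten for about every $7\Delta$ of margin. Without the reserve, the capacity is $O(1/\Delta)$.

For clocks that differ by one part in $10^4$, the same ratings give $\beta\approx3.3\times10^3$. The unavoidable delay is then unbounded but grows extremely slowly.

## VI. Conclusion and Future Work

We determined how the guarantees of communication-free, load-sharing manipulation degrade when the agents disagree. Pose errors impose a finite capacity that is exponential in the robustness degree of the plan. Constant clock skews leave a transition safe, but force its worst-case duration to grow as a power of the load. The same Perron equation gives both exponents, and model-free feedback attains them. Open directions include randomized protocols, time-varying clock rates, and sharp rates when both kinds of error act together.
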